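\documentclass[10pt, a4paper]{amsart}
\usepackage{amsmath, amsfonts, amssymb, mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_{0}}
\newcommand{\Let}{\coloneqq}
\newcommand{\EE}{\mathsf E}
\newcommand{\sigalg}{\mathfrak F}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\quan}{\mathfrak{q}}
\newcommand{\reachab}{\mathcal{R}}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title[A short proof of mean-square boundedness]{A short proof of mean-square boundedness of stochastic linear systems with quantized observations}
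\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof that the quantized policy of Chatterjee, Hokayem, Ramponi and Lygeros keeps the second moment of a reachable, Lyapunov stable linear system bounded. The noise is independent and mean-zero with bounded fourth moments, and the quantizer is designed in a basis in which the system matrix is nonexpansive, e.g., orthogonal. The Pemantle--Rosenthal theorem is replaced by a one-step inequality for the function $\min\{s^2, s^4/L^2\}$.
\end{abstract}

\maketitle

\section{Introduction and Result}

Let the state $x_t\in\R^d$ evolve according to
\begin{equation}
\label{e:sys}
	x_{t+1} = A x_t + B u_t + w_t,\qquad t\in\Nz,\tag{$\ast$}
\end{equation}
from a deterministic initial condition $x_0$, with control $u_t\in\R^m$ and noise $w_t\in\R^d$. The controller sees the state only through a quantizer $\quan:\R^d\longrightarrow Q\subset\R^d$; the elements of $Q$ are called bins.

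Chatterjee, Hokayem, Ramponi and Lygeros \cite[Theorem 2]{CHRL11} showed that if $A$ is Lyapunov stable, then finitely many bins and bounded controls suffice to make \eqref{e:sys} mean-square bounded. Our aim is an elementary proof of their theorem.

The argument in \cite{CHRL11} follows the one for exact measurements in \cite{RCMHL10}. It checks that the norm of the subsampled state has negative drift and increments bounded in $L^4$, and leaves the passage to second moments to a theorem of Pemantle and Rosenthal \cite[Theorem 1]{PR99}. That theorem is proved by means of a last-exit decomposition, Doob's decomposition, Burkholder's inequality, and a stopping-time analysis of the first large jump; the shortcut in \cite[\S2]{PR99} treats only first moments, and needs increments in $L^p$ with $p>4$. The extensions in \cite{GC22, GCLK11} also rest on last exits and Burkholder's inequality. We use none of these tools, but iterate a single inequality backwards in time. Powers of a Lyapunov function, and sequences of Lyapunov functions indexed by time, are familiar from subgeometric ergodicity of Markov chains \cite{DFMS04, JR02, TT94}. Our contribution is the particular choice \eqref{e:V} below and the resulting proof, which we have not seen elsewhere.

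\begin{assumption}
\label{a:basic}
\mbox{}
\begin{itemize}[label=$\circ$, leftmargin=*]
	\item $A$ is Lyapunov stable, and the basis of $\R^d$ is such that $\norm{Az}\le\norm{z}$ for all $z$.
	\item For some $\kappa\ge1$ the matrix $\reachab\Let\begin{pmatrix}A^{\kappa-1}B & \cdots & AB & B\end{pmatrix}$ has rank $d$.
	\item The vectors $w_t$ are independent, have mean zero, and $C_4\Let\sup_{t}\EE\bigl[\norm{w_t}^4\bigr]<\infty$.
	\item $\quan$ is measurable and $\rho\Let\sup_z\norm{\quan(z)}<\infty$; in particular, $Q$ may be finite.\hfill$\diamondsuit$
\end{itemize}
\end{assumption}

Every Lyapunov stable matrix admits such a basis. Indeed, it is similar to $\diag(A_1,A_2)$ with $A_1$ Schur stable and $A_2$ orthogonal, and $A_1$ does not increase the quadratic form $\sum_{k\ge0}\lVert A_1^kz\rVert^2$. The theorem in \cite{CHRL11} is also stated after a normalization, namely the reduction to orthogonal $A$, which our first condition includes. Section \ref{s:ex} shows that the normalization cannot simply be omitted. Throughout, $\norm{\cdot}$ is the Euclidean norm, $B_r$ is the open ball of radius $r$ about $0$, $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values, and $\reachab^+\Let\reachab\transp(\reachab\reachab\transp)^{-1}$.

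\begin{theorem}
\label{t:main}
	Let Assumption \ref{a:basic} hold, and suppose that there are $r>0$ and $\varphi\in[0,\pi/2[$ such that for every $z\notin B_r$,
	\begin{enumerate}[label={\rm\alph*)}, leftmargin=2em]
		\item the angle between $z$ and $\quan(z)$ is at most $\varphi$, and
		\item $\norm{\quan(z)}=r$.
	\end{enumerate}
	Then under the policy
	\[
		\begin{pmatrix} u_{\kappa t}\\ \vdots\\ u_{\kappa(t+1)-1}\end{pmatrix}\Let-\reachab^+A^\kappa\quan(x_{\kappa t}),\qquad t\in\Nz,
	\]
	the system \eqref{e:sys} satisfies $\sup_{t\in\Nz}\EE\bigl[\norm{x_t}^2\bigr]<\infty$ for every $x_0$, and $\norm{u_t}\le\rho/\sigma_{\min}(\reachab)$ for all $t$.
\end{theorem}

Theorem \ref{t:main} contains \cite[Theorem 2]{CHRL11}, which requires in addition that $\quan(z)=\quan(rz/\norm{z})$ for $z\notin B_r$, that $\varphi<\pi/4$, and that
\begin{equation}
\label{e:old}
	r>\frac{\sqrt{\kappa}\,\sigma_{\max}\bigl(\begin{pmatrix}A^{\kappa-1}&\cdots&A&I\end{pmatrix}\bigr)\sqrt[4]{C_4}}{\cos\varphi-\sin\varphi}.
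\end{equation}
If the bins lie in the closed $r$-ball, as they do in the scheme of \cite{CHRL11}, then $\rho=r$. The constraint $\norm{u_t}\le U_{\max}$ is then met under the condition imposed there, $U_{\max}\ge r/\sigma_{\min}(\reachab)$. For exact measurements it is already known that the control bound may be arbitrarily small \cite{CRHL12, GC22}.

The reduction to orthogonal $A$ in \cite[\S3.4]{RCMHL10} applies the policy to the block $A_2$ alone. This variant is covered too. Theorem \ref{t:main} handles that block, and the other block is bounded in $L^2$ by Minkowski's inequality, because its inputs are bounded in $L^2$ and $\sum_k\sigma_{\max}(A_1^k)<\infty$.

\section{Proof of Theorem \ref{t:main}}

We write $\EE^{\sigalg}$ for conditional expectation given a $\sigma$-algebra $\sigalg$. The following estimate takes the place of \cite[Theorem 1]{PR99}.

\begin{proposition}
\label{p:drift}
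	Let $(\xi_t)_{t\in\Nz}$ be nonnegative and adapted to a filtration $(\sigalg_t)_{t\in\Nz}$, with $\xi_0$ deterministic. If there are constants $b,J>0$ such that
	\begin{equation}
	\label{e:drift}
		\EE^{\sigalg_t}\bigl[\xi_{t+1}^4\bigr]\le\max\{\xi_t-b,\,J\}^4\qquad\text{for all }t,
	\end{equation}
	then $\EE\bigl[\xi_t^2\bigr]\le\xi_0^2+2J^2+J^3/b$ for all $t$.
\end{proposition}

\begin{proof}
	For $L>0$ and $s\ge0$ put
	\begin{equation}
	\label{e:V}
		V_L(s)\Let\min\{s^2,\,s^4/L^2\}=s^2\min\{1,\,s/L\}^2.
	\end{equation}
	Since $(s+b)/(L+b)$ lies between $s/L$ and $1$, we have $V_L(s)\le V_{L+b}(s+b)$.

	Let $\eta\Let\max\{\xi_t-b,J\}$. By \eqref{e:drift} and the Cauchy--Schwarz inequality, $\EE^{\sigalg_t}[\xi_{t+1}^4]\le\eta^4$ and $\EE^{\sigalg_t}[\xi_{t+1}^2]\le\eta^2$, so $\EE^{\sigalg_t}[V_L(\xi_{t+1})]\le V_L(\eta)$. If $\eta=\xi_t-b$, then $V_L(\eta)\le V_{L+b}(\xi_t)$; if $\eta=J$, then $V_L(\eta)\le J^4/L^2$. Hence
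	\begin{equation}
	\label{e:step}
		\EE\bigl[V_L(\xi_{t+1})\bigr]\le\EE\bigl[V_{L+b}(\xi_t)\bigr]+J^4/L^2.
	\end{equation}
	Applying \eqref{e:step} backwards from time $t$, with $L=J,\,J+b,\,J+2b,\ldots$, we get
	\[
		\EE\bigl[V_J(\xi_t)\bigr]\le V_{J+tb}(\xi_0)+\sum_{k=0}^{t-1}\frac{J^4}{(J+kb)^2}\le\xi_0^2+J^2+\frac{J^3}{b}.
	\]
	Finally, $s^2\le V_J(s)+J^2$ for all $s\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
	The bound on $u_t$ holds because $A$ is nonexpansive and $\sigma_{\max}(\reachab^+)=1/\sigma_{\min}(\reachab)$. Let $\xi_t\Let\norm{x_{\kappa t}}$, and let $\sigalg_t$ be generated by $\{w_s\mid s<\kappa t\}$. Since $\reachab\reachab^+=I$,
	\[
		x_{\kappa(t+1)}=e_t+v_t,\qquad e_t\Let A^\kappa\bigl(x_{\kappa t}-\quan(x_{\kappa t})\bigr),\qquad v_t\Let\sum_{i=0}^{\kappa-1}A^{\kappa-1-i}w_{\kappa t+i}.
	\]
	Here $e_t$ is $\sigalg_t$-measurable, while $v_t$ has mean zero and is independent of $\sigalg_t$. By Minkowski's inequality, $\EE[\norm{v_t}^4]\le\nu^4$ with $\nu\Let\kappa\sqrt[4]{C_4}$. Squaring $\xi_{t+1}^2=\norm{e_t}^2+\bigl(2\langle e_t,v_t\rangle+\norm{v_t}^2\bigr)$ and using $(y+y')^2\le2y^2+2y'^2$ gives
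	\begin{align*}
		\EE^{\sigalg_t}\bigl[\xi_{t+1}^4\bigr]
		&=\norm{e_t}^4+2\norm{e_t}^2\EE\bigl[\norm{v_t}^2\bigr]+\EE^{\sigalg_t}\Bigl[\bigl(2\langle e_t,v_t\rangle+\norm{v_t}^2\bigr)^2\Bigr]\\
		&\le\norm{e_t}^4+10\nu^2\norm{e_t}^2+2\nu^4\le\bigl(\norm{e_t}^2+5\nu^2\bigr)^2.
	\end{align*}
	Set $b\Let\frac r2\cos\varphi>0$ and $K\Let(r^2+5\nu^2)/(2b)$, so that $K\ge r>b$. Recall that $\norm{e_t}\le\norm{x_{\kappa t}-\quan(x_{\kappa t})}$. On $\{\xi_t\ge K\}$, hypotheses a) and b) yield
	\[
		\norm{e_t}^2+5\nu^2\le\xi_t^2-4b\xi_t+r^2+5\nu^2\le\xi_t^2-2b\xi_t\le(\xi_t-b)^2.
	\]
	On $\{\xi_t<K\}$ we have $\norm{e_t}^2+5\nu^2\le(K+\rho)^2+5\nu^2\eqqcolon J^2$. Thus \eqref{e:drift} holds, and Proposition \ref{p:drift} gives $\sup_t\EE[\xi_t^2]<\infty$.

	For the intermediate times, $\norm{x_{s+1}}\le\norm{x_s}+\norm{Bu_s}+\norm{w_s}$ and Minkowski's inequality show that
	\[
		\EE\bigl[\norm{x_{\kappa t+j}}^2\bigr]^{1/2}\le\EE\bigl[\xi_t^2\bigr]^{1/2}+\kappa\rho\,\frac{\sigma_{\max}(B)}{\sigma_{\min}(\reachab)}+\nu,\qquad 0\le j<\kappa.\qedhere
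	\]
\end{proof}

\begin{remark}
	Although it is not needed above, the same device recovers the Pemantle--Rosenthal bound for all exponents. Let $(X_t)$ be real and adapted, with $X_0$ deterministic and $\Delta_t\Let X_{t+1}-X_t$. Suppose that for constants $a>0$, $p>2$, $J_0$ and $M$,
	\[
		\EE^{\sigalg_t}[\Delta_t]\le-a\ \text{ on }\{X_t>J_0\},\qquad\text{and}\qquad\EE^{\sigalg_t}\bigl[\abs{\Delta_t}^p\bigr]\le M.
	\]
	Put $\xi_t\Let\max\{X_t,0\}$. By Taylor's formula, on $\{X_t\ge0\}$ we have
	\[
		\xi_{t+1}^p\le\xi_t^p+p\xi_t^{p-1}\Delta_t+c_p\bigl(\xi_t^{p-2}\Delta_t^2+\abs{\Delta_t}^p\bigr)
	\]
	with $c_p$ depending only on $p$. So for a large enough constant $K$, on $\{\xi_t\ge K\}$ we get $\EE^{\sigalg_t}[\xi_{t+1}^p]\le\xi_t^p-\frac12pa\,\xi_t^{p-1}\le(\xi_t-a/2)^p$. Elsewhere $\xi_{t+1}\le K+\abs{\Delta_t}$. Hence \eqref{e:drift} holds with $p$ in place of $4$, $b=a/2$, and $J=K+M^{1/p}$. For $0<\alpha<p-1$, repeat the proof of Proposition \ref{p:drift} with $V_L(s)=\min\{s^\alpha,s^p/L^{p-\alpha}\}$, using Jensen's inequality in place of Cauchy--Schwarz. The result is
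	\[
		\sup_t\EE[\xi_t^\alpha]\le\xi_0^\alpha+J^\alpha+J^p\sum_{k\ge0}(J+kb)^{\alpha-p}<\infty.
	\]
	This series is the counterpart of the sum over last-exit times in \cite{PR99}.
\end{remark}

\section{Examples}
\label{s:ex}

In the system simulated in \cite{CHRL11}, $A$ is the planar rotation by $\pi/3$, $B=(1\;\;0)\transp$, and the noise is standard Gaussian. Here $\kappa=2$ and $\sigma_{\min}(\reachab)=1/\sqrt2$. Given any $U_{\max}>0$, place three equally spaced bins on the circle of radius $r=U_{\max}/\sqrt2$, and map each state to a nearest bin. Theorem \ref{t:main} applies with $\varphi=\pi/3$, so the state is mean-square bounded and $\norm{u_t}\le U_{\max}$.

The second example shows that the choice of basis matters, even under all the additional hypotheses of \cite{CHRL11}. Take $\kappa=1$ and
\[
	A=\begin{pmatrix}1&3\\0&0\end{pmatrix},\qquad B=I,\qquad w_t=\begin{pmatrix}\varepsilon_t\\0\end{pmatrix},\qquad x_0=\begin{pmatrix}13\\0\end{pmatrix},
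\]
where the $\varepsilon_t$ are independent fair signs. The matrix $A$ is Lyapunov stable but not nonexpansive. Place six equally spaced bins on the circle of radius $r=13$, one of them at $(12\;\;{-5})\transp$. Map each state to a nearest bin, breaking ties in a fixed order. Then $\varphi=\pi/6$, and \eqref{e:old} reads $13>1+\sqrt3$. Since $5/12<\tan(\pi/6)$, a state $x_t=(s\;\;0)\transp$ with $s\ge13$ is mapped to $(12\;\;{-5})\transp$. The policy then gives $u_t=(3\;\;0)\transp$, which respects the bound $r/\sigma_{\min}(\reachab)=13$, and $x_{t+1}=(s+3+\varepsilon_t\;\;\,0)\transp$. Therefore $\norm{x_t}\ge13+2t$ for all $t$.

\end{document}
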